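\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\av}{av}

\title{Outliers Are the Only Obstruction to Distribution-Free\\
Detection of Positive Effects in Regular Unimodal Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arias-Castro and Wang showed that a distribution-free test attains the detection boundary for sparse generalized Gaussian mixtures with positive effects. We determine how far this phenomenon extends, for arbitrary patterns of nonnegative effects in i.i.d.\ symmetric noise, and for tests that keep their level under all sign changes. Such a test cannot reliably tell a signal from noise containing a few outliers. We prove that this is the only obstruction to consistent detection when the noise density is positive, unimodal, and either log-concave, generalized Gaussian, or of finite Fisher information. If a test has vanishing size under the known null with $K$ outliers, then some distribution-free test of level $2^{-K-1}$ has asymptotically at least the same power, uniformly over all nonnegative effect vectors. The level $2^{-K-1}$ cannot be lowered. The new test is tuned to the noise law, although its level does not depend on it. Unimodality cannot be dropped: we give a sparse mixture with a smooth density and normal tails that is detectable when the null is known, and against which all distribution-free tests are asymptotically powerless.
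\end{abstract}

\section{Introduction}

A basic question in signal detection is whether one needs to trust a model for the noise. We study it in the following setting. The data are
\[
X_i=\theta_i+Z_i,\qquad i=1,\dots,n,
\]
where the $Z_i$ are i.i.d.\ with distribution $F$, and the hypotheses are
\begin{align}
H_0^n:&\quad \theta=0; \label{h0}\\
H_1^n:&\quad \theta\sim\pi,\ \text{ a distribution on } [0,\infty)^n. \label{h1}
\end{align}
The vector $\theta$ is independent of the noise. We write $\P_\pi$ for the law of the data, or $\P_\theta$ when $\pi$ is a point mass. The alternative may be composite, in which case $\P_\pi$ ranges over a class $\cQ_n$.

When the $\theta_i$ are independent, equal to $\mu_n$ with probability $\eps_n$ and to $0$ otherwise, we get the mixture model
\begin{equation}\label{mix}
X_1,\dots,X_n\ \text{ i.i.d. from }\ (1-\eps_n)F(x)+\eps_nF(x-\mu_n).
\end{equation}
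Other choices of $\pi$ place the effects on an interval, a path or a submatrix \citep{abdl}, or give them unequal and dependent sizes. Nothing is assumed about the effects except their sign. For the noise we use two conditions, the first of which holds throughout.
\begin{enumerate}
\item[(A1)] $F$ has an even density $f$, which is positive almost everywhere.
\item[(A2)] $f$ is nonincreasing on $[0,\infty)$. In addition, it is log-concave, or has finite Fisher information, or is generalized Gaussian, meaning $f(x)\propto\exp(-|x|^\gamma/\gamma)$ for some $\gamma>0$.
\end{enumerate}
Finite Fisher information means that $\sqrt f$ is absolutely continuous with derivative in $L^2$. The normal, logistic and Student distributions satisfy both conditions.

A test is a measurable function $\psi:\R^n\to[0,1]$. Let $\sigma_Sx$ be the vector $x$ with the signs of the coordinates in $S$ reversed. We call $\psi$ \emph{distribution-free of level $\alpha$} if
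\begin{equation}\label{df}
2^{-n}\sum_{S\subset\{1,\dots,n\}}\psi(\sigma_Sx)\le\alpha\qquad\text{for all }x\in\R^n.
\end{equation}
Such a test has size at most $\alpha$ whenever the observations are independent and symmetric about zero, and extra randomization makes the size exactly $\alpha$. Any statistic $W$ yields one, by rejecting when the sign-flip p-value
\begin{equation}\label{pval}
p_W(x)=2^{-n}\,\#\{S: W(\sigma_Sx)\ge W(x)\}
\end{equation}
is at most $\alpha$.

One could ask instead for size exactly $\alpha$ under every i.i.d.\ continuous symmetric law. Against an exchangeable alternative such as \eqref{mix} this gives no more power: the test may be averaged over permutations, and then satisfies \eqref{df} almost everywhere, by completeness of the order statistics of $|X_1|,\dots,|X_n|$ \citep{ls,lr}. Against other alternatives the two notions differ, and we work with \eqref{df}.

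\subsection{A benchmark: the generalized Gaussian mixture model}

Take $F$ generalized Gaussian in \eqref{mix}, with $\eps_n=n^{-\beta}$, $1/2<\beta<1$, and $\mu_n=(\gamma r\log n)^{1/\gamma}$. When $F$ is known, there is a threshold $\rho^*_\gamma(\beta)$ such that the hypotheses merge in total variation for $r<\rho^*_\gamma(\beta)$ and separate for $r>\rho^*_\gamma(\beta)$ \citep{ing,dj}. In the normal case, $\rho_2^*(\beta)=\beta-1/2$ for $\beta\le3/4$.

\citet{aw} proved that their CUSUM sign test, which satisfies \eqref{df}, is consistent for all $r>\rho_\gamma^*(\beta)$. So in this model, and at the precision of the exponent $r$, requirement \eqref{df} costs nothing. We ask whether that remains true for other patterns of effects, at finer precision, and for other noise distributions.

\subsection{Earlier work on randomization tests}

The most powerful test of the form \eqref{df} against a simple alternative calibrates the likelihood by sign flips \citep{ls}. This does not tell us how its power compares with that of a test that knows the null. Comparisons in classical problems go back to \citet{hoe}. In high-dimensional problems they have been made one family of statistics at a time: for scans over intervals \citep{actw}, for the higher criticism \citep{sto}, and for U-statistics \citep{kbw}, all with calibration by permutation. The most general result we know is due to \citet{dob}. He gives sufficient conditions for the consistency of randomization tests based on subadditive statistics, and obtains optimal rates, up to constant factors, in several examples. We are not aware of an earlier necessary and sufficient condition that covers all classes of positive effects.

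\subsection{A new benchmark: the null with a few outliers}

Let $\cM_K$ be the set of functions
\begin{equation}\label{MK}
m(x)=\sum_{|J|\le K}m^J(x_J),\qquad m^J\ge0,\quad \E_0m\le1,
\end{equation}
where $x_J=(x_i:i\in J)$. A probability distribution whose density with respect to $\P_0$ lies in $\cM_K$ is a \emph{null with $K$ outliers}. To sample from it, one chooses at most $K$ positions and their values at random, and then fills the other positions with independent draws from $F$. The largest rejection probability of $\psi$ under these distributions is
\[
\size_K(\psi)=\sup_{m\in\cM_K}\E_0(\psi m)=\max_{|J|\le K}\ \operatorname{ess\,sup}\ \E_0(\psi\mid X_J).
\]
For $K=0$ this is the usual size. Tolerating $K$ outliers is a mild demand, since all but $K$ of the observations still have the known law $F$. By contrast, \eqref{df} lets each of the $n$ observations have its own unknown symmetric law.

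\medskip\noindent
{\bf Main result.} Under (A1) and (A2), the first demand is enough to obtain the second. If $\size_K(\psi_n)\to0$, there are distribution-free tests of level $2^{-K-1}$ whose power is at least that of $\psi_n$ minus $o(1)$, uniformly over $\theta\in[0,\infty)^n$ (Proposition~\ref{main}). No smaller level is possible (Proposition~\ref{sharp}). It follows that a class of positive effects can be detected consistently by distribution-free tests if and only if, for each fixed $K$, it can be detected with $F$ known and $K$ outliers allowed (Proposition~\ref{iff}).

\medskip
The proof borrows from the theory of sharp thresholds. A function on a product space that is stable under noise must be boosted by fixing a bounded number of coordinates. This principle is due to \citet{bou}, and \citet{kllm} developed it into global hypercontractivity. We prove the version we need by symmetrization, in the spirit of Bourgain and of O'Donnell and Zhao; see \citet{hop} for an account. What we add is a descent argument that finds the exact number of coordinates, and a comparison between flipping the signs of observations and discarding them.

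\subsection{Content}

Section~\ref{sec:main} states the lower bound, its converse, and the consequences for mixtures. Section~\ref{sec:ex} gives examples showing where these results stop. Section~\ref{sec:disc} is a discussion. The lower bounds are proved in Appendix~\ref{app:lower} and the performance bounds in Appendix~\ref{app:perf}.

\subsection{Notation}

For $T\subset\{1,\dots,n\}$ and a function $u$ on $\R^n$, we write $u_T=\E_0(u\mid X_T)$ for the integral of $u$ over the coordinates outside $T$. The symbol $\av_T$ denotes the average over all $2^n$ sets $T$, and $\|\cdot\|$ is the norm of $L^2(\P_0)$. We set $0/0=0$, $a\wedge b=\min(a,b)$ and $\bar F=1-F$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Limits are taken as $n\to\infty$ with $F$ fixed.

\section{The limits of distribution-free detection}\label{sec:main}

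\subsection{A lower bound}

It is well known that $K$ signs cannot by themselves produce a p-value below $2^{-K}$. We record this in the following form.

\begin{prp}\label{lower}
Assume (A1). If $\psi$ is distribution-free of level $\alpha$, then $\size_K(\psi)\le2^K\alpha$ for all $K$. In particular, if $P$ is a null with $K$ outliers, then
\[
\E_\pi\psi\le2^K\alpha+\sup_A|\P_\pi(A)-P(A)|.
\]
\end{prp}

This bound uses only $K$ of the $n$ available sign changes, so one might expect much stronger bounds to exist for suitable $\pi$. The next result shows that, as far as consistency is concerned, they do not.

\subsection{The converse}

\begin{prp}\label{main}
Assume (A1) and (A2). For every integer $K\ge0$ and every $\delta\in(0,1)$, there is $a=a(K,\delta,F)>0$ with the following property. For any $n$, and any test $\psi$ with $\size_K(\psi)\le a$, there is a distribution-free test $\psi^*$ of level $2^{-K-1}$ such that
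\[
\E_\theta\psi^*\ge\E_\theta\psi-\delta\qquad\text{for all }\theta\in[0,\infty)^n.
\]
For log-concave $f$, the constant $a$ depends only on $K$ and $\delta$.
\end{prp}

The constant does not depend on $n$, the test $\psi$ is arbitrary, and the two tests are compared at the same $\theta$. Since one test $\psi^*$ serves for all $\theta$, it inherits whatever adaptivity $\psi$ has to the number, the positions or the sizes of the effects.

Say that $\cQ_n$ is \emph{detectable with $K$ outliers} if there are tests with $\size_K(\psi_n)\to0$ and $\inf_{\P_\pi\in\cQ_n}\E_\pi\psi_n\to1$. The case $K=0$ is detectability with $F$ known. Say that $\cQ_n$ is \emph{detectable by distribution-free tests} if the same power is reached by distribution-free tests of levels $\alpha_n\to0$.

\begin{prp}\label{iff}
Assume (A1) and (A2), and let $\cQ_n$ be any classes of alternatives of the form \eqref{h1}.
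\begin{enumerate}
\item[(i)] If $\cQ_n$ is detectable with $K$ outliers, then for each $\alpha\in(0,1)$ there are distribution-free tests of level $\alpha$ with power at least $(1\wedge2^{K+1}\alpha)-o(1)$, uniformly over $\cQ_n$.
\item[(ii)] $\cQ_n$ is detectable by distribution-free tests if and only if it is detectable with $K$ outliers for every fixed $K$.
\end{enumerate}
\end{prp}

For a single prior $\pi$, the test in the proof is the likelihood ratio calibrated by sign flips. For a composite alternative it comes from a minimax argument.

\subsection{An explicit construction for increasing tests}

A set $A\subset\R^n$ is increasing if $x\in A$ and $y\ge x$ coordinatewise imply $y\in A$. The one-sided higher criticism and scan tests have increasing rejection regions. For such a set the construction can be made explicit, and (A2) is not needed. Given $K$ and $\eta\in(0,1)$, define $A_0=A$,
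\begin{equation}\label{peel}
A_{j+1}=\Big\{x\in A_j:\ \av_T\one\big\{(\one_{A_j})_T(x)\ge\eta^2\big\}>2^{-K-1}+\eta\Big\},
\end{equation}
and $W(x)=\#\{j\ge0:x\in A_j\}$. Each round removes the points that rarely stay in the set when a random half of their coordinates is redrawn from $F$. Thus $W(x)$ measures how deep $x$ lies in the rejection region.

\begin{prp}\label{incr}
Assume (A1). There is $a=a(K,\eta)>0$ such that, for every $n$ and every increasing Borel set $A$ with $\size_K(\one_A)\le a$,
\[
\P_\theta\big(X\in A,\ p_W(X)>2^{-K-1}+2\eta\big)\le2\eta\qquad\text{for all }\theta\in[0,\infty)^n.
\]
\end{prp}

\subsection{Alternatives that survive thinning}

Tolerance to outliers can often be checked without looking at any particular test. For $\lambda\in(0,1)$, let $\cQ_n^\lambda$ be the class obtained from $\cQ_n$ by setting each effect $\theta_i$ to zero with probability $\lambda$, independently.

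\begin{prp}\label{thin}
Assume (A1) and (A2). If $\cQ_n^\lambda$ is detectable with $F$ known for some fixed $\lambda\in(0,1)$, then $\cQ_n$ is detectable by distribution-free tests.
\end{prp}

{\em Mixture models.} In \eqref{mix}, thinning replaces $\eps_n$ by $(1-\lambda)\eps_n$, and $\lambda$ may be as small as we like. So take any sets of pairs $(\eps,\mu)$ over which uniformly consistent detection is possible with $F$ known. Then it is also possible with distribution-free tests, once $\eps$ is multiplied by any fixed factor larger than one (keeping $\eps\le1$). A detection boundary in the $(\beta,r)$ plane determines $\eps$ only up to a factor $n^{o(1)}$. Proposition~\ref{thin} says that logarithmic terms and leading constants carry over as well, including those caused by not knowing $(\eps,\mu)$.

\section{Examples}\label{sec:ex}

\subsection{The level cannot be lowered}

\begin{prp}\label{sharp}
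Assume (A1), and choose $\mu_n$ with $n\bar F(\mu_n/2)\to0$. Let $\cQ_n$ consist of the $\P_\theta$ for which $K+1$ coordinates of $\theta$ equal $\mu_n$ and the others vanish. Then $\cQ_n$ is detectable with $K$ outliers by an increasing test. Every distribution-free test of level $\alpha$ has power at most $2^{K+1}\alpha$ against each member of $\cQ_n$.
\end{prp}

Hence the constant $2^{-K-1}$ in Propositions~\ref{main} and~\ref{incr} is optimal, and so is the bound in Proposition~\ref{iff}(i) at every $\alpha$. For instance, at the $5\%$ level, detectability with four outliers guarantees power tending to one. Detectability with three guarantees a limiting power of $0.8$ and no more.

\subsection{The lower bound can move a detection boundary}

The obstruction may be present even when there are polynomially many effects, all of the same size. Start from the normal mixture \eqref{mix} with $\eps_n=n^{-\beta}$, $1/2<\beta<1$, and $\mu_n=\sqrt{2r\log n}$. In addition, set $\theta_i=\mu_n$ on one block of $k$ consecutive indices, where $k$ is fixed and the location is unknown. Suppose that $1/k<r<\rho_2^*(\beta)$.

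With $F$ known, reject when the sum over some block of length $k$ exceeds $\sqrt{2k\log n}$. The size is at most $n\Phi(-\sqrt{2\log n})\to0$, and the power tends to one because $kr>1$. On the other hand, the law of the observations outside the block merges with the null, since $r<\rho_2^*(\beta)$. By Proposition~\ref{lower}, a test satisfying \eqref{df} has power at most $2^k\alpha+o(1)$. So the known-null boundary is at most $1/k$, while detection by distribution-free tests still requires $r\ge\rho_2^*(\beta)$.

\subsection{Unimodality cannot be dropped}

\begin{prp}\label{hole}
In \eqref{mix}, let $f(x)=x^2\phi(x)$, $\eps_n=n^{-\beta}$ and $\mu_n=\sqrt{2r\log n}$, where
\[
1/2<\beta<2/3,\qquad 0<r<(\beta-1/2)\wedge(2/3-\beta).
\]
This alternative is detectable with $K$ outliers for every $K$. However, any test with size at most $\alpha$ under all i.i.d.\ continuous symmetric laws has power at most $\alpha+o(1)$.
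\end{prp}

This density is smooth, satisfies (A1) and has finite Fisher information. It also satisfies $x^{-2}\log f(x)\to-1/2$. In their discussion, \citet[Section 5.1]{aw} state that this tail condition is enough for the CUSUM sign test to attain the detection boundary. The example shows that a further assumption is needed: the zero of $f$ lowers the boundary, and no distribution-free test attains the new one.

\subsection{Power is lost on the boundary itself}

Proposition~\ref{thin} concerns error probabilities that tend to zero. It has no analogue for power at a fixed level, even in the normal model.

\begin{prp}\label{half}
In \eqref{mix}, let $F=\Phi$, $\eps_n=n^{-\beta}$ with $1/2<\beta<3/4$, and $n\eps_n^2e^{\mu_n^2}\to v^2$ for some $v\in(0,\infty)$. At level $\alpha\in(0,1)$, the likelihood ratio test has limiting power $\Phi(v-z_\alpha)$. Any test with size at most $\alpha$ under all i.i.d.\ continuous symmetric laws has power at most $\Phi(v/\sqrt2-z_\alpha)+o(1)$.
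\end{prp}

The statement about the likelihood ratio test goes back to \citet{ing}.

\section{Discussion}\label{sec:disc}

\subsection{What the tests are allowed to know}

Our tests use $F$ as a working model. Their level holds for all independent symmetric noise, but their power is guaranteed under $F$. The CUSUM sign test uses no working model at all, and is fast to compute, while we make no claim about computation. Adapting the power to an unknown $F$ is a separate problem. In the related setting of location estimation over all symmetric unimodal densities, it has a polynomial cost \citep{cv}.

\subsection{The role of the assumptions}

Lemma~\ref{structure}, which produces the outliers, holds on any product space. The sign of the effects and (A2) enter the proof of Proposition~\ref{main} only through the one-dimensional inequality \eqref{oned}, so the result holds for any $F$ satisfying (A1) and that inequality. We have not characterized these distributions. Some restriction on the signs is unavoidable: if the effects have independent symmetric signs, then every test satisfying \eqref{df} has power at most $\alpha$.

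\appendix
\numberwithin{equation}{section}

\section{Lower bounds}\label{app:lower}

\subsection{Proof of Proposition~\ref{lower}}

Fix $J$ with $|J|\le K$, and integrate \eqref{df} over the coordinates outside $J$. Since $F$ is symmetric, we obtain
\[
2^{-|J|}\sum_{S\subset J}\psi_J(\sigma_Sx)\le\alpha.
\]
All terms are nonnegative, so $\psi_J\le2^K\alpha$. This is the first claim, and the second follows because $0\le\psi\le1$.

\subsection{Proof of Proposition~\ref{sharp}}

Let $\psi_n$ reject when at least $K+1$ observations exceed $\mu_n/2$. Whatever the values of $K$ given coordinates, rejection requires one of the others to exceed $\mu_n/2$. Hence $\size_K(\psi_n)\le n\bar F(\mu_n/2)\to0$. The power is at least $1-(K+1)\bar F(\mu_n/2)\to1$. Each member of $\cQ_n$ is itself a null with $K+1$ outliers, so Proposition~\ref{lower} gives the last claim.

\subsection{Proof of Proposition~\ref{hole}}

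Let $N$ be the number of observations in $[-t,t]$, where $t=n^{-1/3}$. Then $\E_0N\le\frac23nt^3\phi(0)\le1$. By Markov's inequality, the test $\psi_n=\one\{N\ge\log n\}$ has $\size_K(\psi_n)\le1/(\log n-K)$ for large $n$. Under the alternative, $N$ is binomial with mean at least
\[
2nt\eps_n(\mu_n-t)^2\phi(\mu_n+t)\ge n^{2/3-\beta-r}
\]
for large $n$. The exponent is positive, so the power tends to one.

For the lower bound, let $q$ be the density in \eqref{mix}, and let $\bar q(x)=\frac12(q(x)+q(-x))$. Then $\bar q$ is a symmetric density and $\bar q\ge(1-\eps_n)f$, so
\[
\int\frac{(q-\bar q)^2}{\bar q}\le\frac{\eps_n^2}{4(1-\eps_n)}\int\frac{[f(x-\mu_n)-f(x+\mu_n)]^2}{f(x)}\dd x.
\]
The function in brackets vanishes at $0$ and has derivative at most $2\sup|f'|$ in absolute value. The integral over $|x|\le1$ is therefore bounded uniformly in $n$. For $|x|>1$ we have $f\ge\phi$, so the rest of the integral is at most
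\[
2\int\frac{f(x-\mu_n)^2}{\phi(x)}\dd x=2e^{\mu_n^2}\int(x-\mu_n)^4\phi(x-2\mu_n)\dd x=O(n^{2r}\log^2n).
\]
Thus $n\int(q-\bar q)^2/\bar q=O(n^{1-2\beta+2r}\log^2n)\to0$, and the total variation distance between $q^{\otimes n}$ and $\bar q^{\otimes n}$ tends to zero. The test rejects with probability at most $\alpha$ under the latter.

\subsection{Proof of Proposition~\ref{half}}

We use a standard fact \citep[Chapter 12]{lr}. Let $g_n$ and $(1+\zeta_n)g_n$ be densities with
\begin{equation}\label{lind}
n\int\zeta_n^2g_n\to\sigma^2\in(0,\infty),\qquad n\int_{|\zeta_n|>\eta}\zeta_n^2g_n\to0\quad\text{for all }\eta>0.
\end{equation}
Then, under $g_n^{\otimes n}$, the log-likelihood ratio converges in law to $\mathcal N(-\sigma^2/2,\sigma^2)$, and the most powerful test of level $\alpha$ has limiting power $\Phi(\sigma-z_\alpha)$.

Define $q$ and $\bar q$ as above, and let $I_n=\{x:|x-2\mu_n|\le\sqrt{\mu_n}\}$. Uniformly on $I_n$,
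\begin{equation}\label{small}
\eps_n\frac{\phi(x-\mu_n)}{\phi(x)}=n^{2\beta-3/2+o(1)}\to0,\qquad\frac{\phi(x+\mu_n)}{\phi(x-\mu_n)}\to0.
\end{equation}
Take $g_n=\bar q$ and $\zeta_n=q/\bar q-1$, which is an odd function. For $x>0$,
\[
n\zeta_n^2g_n=\frac{n\eps_n^2[\phi(x-\mu_n)-\phi(x+\mu_n)]^2}{4\bar q(x)}\le\frac{n\eps_n^2e^{\mu_n^2}}{4(1-\eps_n)}\,\phi(x-2\mu_n).
\]
The integral of the right side outside $I_n$ tends to zero. On $I_n$, by \eqref{small}, the ratio of the two sides tends to one and $\zeta_n\to0$, both uniformly. Adding the mirror image, we get \eqref{lind} with $\sigma^2=v^2/2$. This bounds the power of every test that has size at most $\alpha$ under $\bar q^{\otimes n}$.

For the likelihood ratio test, take $g_n=\phi$ and $\zeta_n=q/\phi-1\ge-\eps_n$. Then $n\int\zeta_n^2g_n=n\eps_n^2(e^{\mu_n^2}-1)\to v^2$. Where $\zeta_n>0$ we have $\zeta_n^2g_n\le\eps_n^2e^{\mu_n^2}\phi(x-2\mu_n)$, so the second part of \eqref{lind} again follows from \eqref{small}.

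\section{Performance bounds}\label{app:perf}

The argument for Proposition~\ref{main} has two halves. Let $L$ be a likelihood ratio. Lemma~\ref{structure} shows that, on most of a rejection region that tolerates $K$ outliers, discarding the observations outside $T$ reduces $L$ by a large factor, except for a fraction of about $2^{-K-1}$ of the sets $T$. Lemma~\ref{flip} shows that when discarding observations reduces $L$ by a large factor, flipping their signs is likely to reduce it too.

We use two classical facts \citep[Sections 8.3 and 9.1]{od}. The first is the orthogonal decomposition $g=\sum_Jg^J$ of a function $g\in L^2(\P_0)$, where $g^J$ depends only on $x_J$ and integrates to zero in each of these coordinates. It satisfies $g_T=\sum_{J\subset T}g^J$. We say that $g$ has degree at most $d$ if $g^J=0$ for $|J|>d$. The second is Bonami's inequality: a polynomial $Y$ of degree at most $d$ in independent uniform signs satisfies $\E Y^4\le9^d(\E Y^2)^2$.

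\subsection{Functions of low degree}

\begin{lem}\label{sym}
If $h$ has degree at most $d$ and $\|h\|\le1$, there is $m\in\cM_d$ such that, for every measurable $B\subset\R^n$,
\[
\E_0(h^2\one_B)\le6^d\sqrt{\E_0(m\one_B)}.
\]
\end{lem}

\begin{proof}
Let $X$ and $X'$ be independent with law $\P_0$. For $|J|\le d$, put
\[
H^J=\sum_{I\subset J}(-1)^{|I|}h^J(X_{J\setminus I},X'_I),\qquad H=\sum_JH^J,\qquad V=\sum_J(H^J)^2.
\]
Since $h^J$ integrates to zero in each coordinate, $\E(H\mid X)=h(X)$, and the $2^{|J|}$ terms of $H^J$ are orthogonal. Hence $\E V=\sum_J2^{|J|}\|h^J\|^2\le2^d$. As $\E((H^J)^2\mid X)$ depends only on $X_J$, the function $m=2^{-d}\E(V\mid X)$ belongs to $\cM_d$.

Let $\xi$ be a vector of independent uniform signs, independent of $(X,X')$. Exchange $X_i$ and $X'_i$ whenever $\xi_i=-1$, and let $X^\xi$ be what $X$ becomes. The exchange preserves the law of $(X,X')$, multiplies $H^J$ by $\prod_{i\in J}\xi_i$, and leaves $V$ unchanged. We apply Jensen's inequality, then the Cauchy--Schwarz and Bonami inequalities in $\xi$, and then Cauchy--Schwarz once more:
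\begin{align*}
\E_0(h^2\one_B)\le\E\big[H^2\one_B(X)\big]
&=\E\,\E_\xi\Big[\Big(\sum_JH^J\prod_{i\in J}\xi_i\Big)^2\one_B(X^\xi)\Big]\\
&\le3^d\,\E\Big[V\sqrt{\E_\xi\one_B(X^\xi)}\Big]
\le3^d\sqrt{\E V\cdot\E[V\one_B(X)]}.
\end{align*}
The last expression is at most $6^d\sqrt{\E_0(m\one_B)}$.
\end{proof}

\subsection{Discarding half of the observations}

\begin{lem}\label{structure}
For every $K\ge0$, $\eta\in(0,1)$ and $M\ge1$, there is $a_*=a_*(K,\eta,M)>0$ with the following property. Let $L\ge0$ satisfy $\E_0L=1$, and define
\[
G^T=\{L\le ML_T\},\qquad\nu(x)=\av_T\one_{G^T}(x).
\]
Then every set $A$ with $\size_K(\one_A)\le a_*$ satisfies
\[
\E_0\big[L\,\one_A\,\one\{\nu>2^{-K-1}+\eta\}\big]\le\eta.
\]
\end{lem}

\begin{proof}
Let $u=L\,\one_A\one\{\nu>2^{-K-1}+\eta\}$, and suppose that $\E_0u>\eta$. Define
\[
\omega_k=\sup_{m\in\cM_k}\E_0(u\wedge m).
\]
Since $u$ vanishes outside $A$, we have $\omega_K\le\size_K(\one_A)$. It is thus enough to bound $\omega_K$ from below by a positive constant depending only on $K,\eta,M$, and to let $a_*$ be half of that constant. We use twice the following consequence of Cauchy--Schwarz and $\E_0L_T=1$:
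\begin{equation}\label{cs}
\E_0(w_T^2/L_T)\ge(\E_0w)^2\qquad\text{whenever }0\le w\le L.
\end{equation}

{\em Step 1: a bounded number of outliers.} Let $g=\sqrt u$, so that $\|g\|\le1$. On $G^T$ we have $u\le ML_T$, and hence $g\ge u\one_{G^T}/\sqrt{ML_T}$ everywhere. Conditioning on $X_T$ and using \eqref{cs}, we get $\|g_T\|^2\ge(\E_0u\one_{G^T})^2/M$. Now average over $T$. By Jensen's inequality,
\[
\sum_J2^{-|J|}\|g^J\|^2=\av_T\|g_T\|^2\ge\frac{(\E_0u\nu)^2}M\ge\frac{\eta^4}M=:2c.
\]
Let $d\ge K$ be the least integer with $2^{-d-1}\le c$, and let $h=\sum_{|J|\le d}g^J$. The terms with $|J|>d$ contribute at most $c$ to the left side, so $\E_0(gh)=\|h\|^2\ge c$.

Take $m\in\cM_d$ from Lemma~\ref{sym}. Let $R=36^d(2/c)^4\ge1$ and $B=\{u>Rm\}$. Then $\E_0(m\one_B)\le1/R$, so $\|h\one_B\|\le6^{d/2}R^{-1/4}=c/2$. Outside $B$ we have $u\le R(u\wedge m)$. Therefore
\[
c\le\E_0(gh)\le\|h\one_B\|+\|g\one_{B^c}\|\le c/2+\sqrt{R\,\omega_d},
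\]
which gives $\omega_d\ge c^2/(4R)$.

{\em Step 2: removing one outlier.} We claim that
\begin{equation}\label{descent}
\omega_{k-1}\ge\eta^2\omega_k^2/M\qquad\text{for all }k\ge K+1.
\end{equation}
Take any $m=\sum_{|J|\le k}m^J$ in $\cM_k$. Split $y=u\wedge m$ into the pieces $y^J=y\,m^J/m$, which satisfy $y^J\le m^J$ and $\sum_Jy^J=y$. For each $T$, define
\[
w^T=\one_{G^T}\sum_{J:\,|J\cap T|<k}y^J.
\]
For a given $J$ with $|J|\le k$, the fraction of sets $T$ with $|J\cap T|\ge k$ is at most $2^{-k}\le2^{-K-1}$. Also, $\nu>2^{-K-1}+\eta$ wherever $y>0$. It follows that
\[
\av_Tw^T\ge\sum_Jy^J\,(\nu-2^{-K-1})\ge\eta\,y.
\]
So we can fix one set $T$ for which $w=w^T$ has $\E_0w\ge\eta\,\E_0y$. We have $w\le u$ and
\[
w_T\le m':=\sum_{J:\,|J\cap T|<k}(m^J)_T.
\]
The function $(m^J)_T$ depends only on $x_{J\cap T}$, so $m'\in\cM_{k-1}$. Moreover, $w\le L\one_{G^T}\le ML_T$ and $w_T\le L_T\le ML_T$. Hence $w\wedge w_T\ge w\,w_T/(ML_T)$, and \eqref{cs} gives
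\[
\omega_{k-1}\ge\E_0(u\wedge m')\ge\E_0(w\wedge w_T)\ge\frac1M\E_0\frac{w_T^2}{L_T}\ge\frac{\eta^2}M\big(\E_0(u\wedge m)\big)^2.
\]
Taking the supremum over $m$ proves \eqref{descent}. Starting from Step 1 and applying \eqref{descent} for $k=d,d-1,\dots,K+1$, we obtain the required bound on $\omega_K$.
\end{proof}

\subsection{Flipping signs instead of discarding}

\begin{lem}\label{one}
Assume (A1) and (A2). There is $b\in(1/2,1]$, depending only on $F$, such that
\begin{equation}\label{oned}
\int\Big(\frac{q\,\tilde q}{f^2}\Big)^bf\le1
\end{equation}
whenever $q$ is a mixture of the densities $f(\cdot-t)$, $t\ge0$, and $\tilde q$ is a mixture of the densities $f(\cdot+t)$, $t\ge0$. If $f$ is log-concave, one may take $b=1$.
\end{lem}

\begin{proof}
Put $U=q/f$ and $\tilde U=\tilde q/f$, and let $\E$ denote integration against $f$, so that $\E U=\E\tilde U=1$. If $f$ is log-concave, then $U$ is nondecreasing and $\tilde U$ is nonincreasing. Chebyshev's association inequality gives $\E(U\tilde U)\le1$.

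We turn to the other cases. Below, $C$ and $c$ are positive constants that depend only on $F$. For $y>0$, let
\[
D(y)=f(y)-q(-y),\qquad\Delta(y)=q(y)-q(-y),\qquad\kappa(q)=\int_0^\infty\big(\sqrt{q(y)}-\sqrt{q(-y)}\big)^2\dd y.
\]
By unimodality, $D\ge0$ and $\Delta\ge0$. We will show that
\begin{equation}\label{deficit}
\int_0^\infty D^2/f\le C\kappa(q).
\end{equation}

{\em From \eqref{deficit} to \eqref{oned}.} Since $f(x)-q(x)\le D(|x|)$, we get $\E(1-U)_+^2\le2C\kappa(q)$. By reflection, $\E(1-\tilde U)_+^2\le2C\kappa(\tilde q)$. We have $U\le1$ on the negative axis and $\tilde U\le1$ on the positive axis, so $(U-1)(\tilde U-1)\le(1-U)_+(1-\tilde U)_+$ everywhere. Hence
\[
\E(U\tilde U)\le1+C\big(\kappa(q)+\kappa(\tilde q)\big).
\]
Let $e=\sqrt q-\sqrt{\tilde q}$ and $H=\int e^2$. For $y>0$, the two nonnegative numbers $\sqrt{q(y)}-\sqrt{q(-y)}$ and $\sqrt{\tilde q(-y)}-\sqrt{\tilde q(y)}$ add up to $e(y)-e(-y)$. Thus $\kappa(q)+\kappa(\tilde q)\le2H$, and $\E(U\tilde U)\le1+2CH$. Also, $\E(U\tilde U)^{1/2}=1-H/2$. For $b\in[1/2,1]$ and $z\ge0$ we have $z^b\le(2-2b)z^{1/2}+(2b-1)z$, so
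\[
\E(U\tilde U)^b\le1-(1-b)H+2C(2b-1)H.
\]
This is at most one when $b>1/2$ is close enough to $1/2$.

{\em Proof of \eqref{deficit}.} Write $q=\int f(\cdot-t)\,\Lambda(\mathrm dt)$ and $\tau=\int(t\wedge1)\,\Lambda(\mathrm dt)$. Then $D$ and $\Delta$ are the $\Lambda$-averages of the nonnegative functions
\[
D_t(y)=f(y)-f(y+t),\qquad\Delta_t(y)=f(y-t)-f(y+t).
\]
We have $\int_0^\infty\Delta_t=F(t)-F(-t)\ge c(t\wedge1)$, while $\int_0^\infty\Delta\le\sqrt{2\kappa(q)}$ by Cauchy--Schwarz. Therefore
\begin{equation}\label{tau}
\tau^2\le C\kappa(q).
\end{equation}

Suppose that the Fisher information is finite. We have $D_t/\sqrt f\le2(\sqrt f-\sqrt{f(\cdot+t)})$, and the right side has norm at most $C(t\wedge1)$ in $L^2(0,\infty)$. Minkowski's inequality gives $\int_0^\infty D^2/f\le C\tau^2$, and we conclude with \eqref{tau}.

There remains the generalized Gaussian density with $\gamma<1$. On $[1,\infty)$ we have $|(\log f)'|\le1$, so $D_t\le(t\wedge1)f$ there, and $\int_1^\infty D^2/f\le\tau^2$. For $0<y<1$ we distinguish three cases.
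\begin{itemize}
\item If $t\le2y$, then $|y-t|\le y$, so $D_t(y)\le\Delta_t(y)$.
\item If $t>1$, then $D_t(y)\le f(0)(t\wedge1)$.
\item If $2y<t\le1$, then $D_t(y)\le f(0)-f(2t)\le Ct^\gamma$. For $z\in[t,2t]\subset[y,2]$ we have $\Delta_t(z)\ge f(t)-f(2t)\ge ct^\gamma$. Hence $D_t(y)\le C\int_y^2\Delta_t(z)\dd z/z$.
\end{itemize}
Averaging over $t$ gives
\[
D(y)\le\Delta(y)+f(0)\tau+C\int_y^2\frac{\Delta(z)}z\dd z,\qquad0<y<1.
\]
Hardy's inequality \citep[Theorem 328]{hlp} states that $\int_0^\infty(\int_y^\infty g(z)\dd z/z)^2\dd y\le4\int_0^\infty g^2$ for $g\ge0$. As $f\ge f(1)$ on $(0,1)$, it yields $\int_0^1D^2/f\le C(\tau^2+\int_0^2\Delta^2)$. Finally, $q\le f(0)$ implies $\int_0^\infty\Delta^2\le4f(0)\kappa(q)$. Together with \eqref{tau}, this proves \eqref{deficit}.
\end{proof}

\begin{lem}\label{flip}
Assume (A1) and (A2). Let $\pi$ be a distribution on $[0,\infty)^n$, and let $L=\mathrm d\P_\pi/\mathrm d\P_0$. For every set $T$, with complement $S$, and every $M\ge1$,
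\[
\P_\pi\big(L(X)>ML_T(X),\ L(\sigma_SX)\ge L(X)\big)\le M^{1-2b}.
\]
\end{lem}

\begin{proof}
Fix $x_T$. Under $\P_\pi$, the conditional law of $X_S$ has density $\ell(x_S)=L(x)/L_T(x)$ with respect to $F^{\otimes S}$. Let $q_i(\cdot\mid x_{<i})$ be the conditional density of $X_i$ given $X_T=x_T$ and the earlier coordinates in $S$. It is the mixture of the $f(\cdot-t)$ over the posterior law of $\theta_i$, which is carried by $[0,\infty)$. Since $f$ is even,
\[
\ell(x_S)\,\ell(-x_S)=\prod_{i\in S}\frac{q_i(x_i\mid x_{<i})\,q_i(-x_i\mid-x_{<i})}{f(x_i)^2}.
\]
As a function of $x_i$, each factor has the form $q\tilde q/f^2$ of Lemma~\ref{one}. Integrating the coordinates from last to first, we obtain
\[
\int\big(\ell(x_S)\ell(-x_S)\big)^b\dd F^{\otimes S}\le1.
\]
The event in the statement is $\{\ell(-x_S)\ge\ell(x_S)>M\}$. On it, $\ell(x_S)\le M^{1-2b}(\ell(x_S)\ell(-x_S))^b$. Its conditional probability is therefore at most $M^{1-2b}$.
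\end{proof}

\subsection{Proof of Proposition~\ref{main}}

Set $\alpha=2^{-K-1}$ and $\eta=\alpha\delta/4$. Define $M$ by $M^{1-2b}=\eta^2$, and let $a=\eta\,a_*(K,\eta,M)$. These constants depend on $F$ only through $b$. Given $\psi$ with $\size_K(\psi)\le a$, let $A=\{\psi\ge\eta\}$. Then $\psi-\eta\le\one_A\le\psi/\eta$, and so $\size_K(\one_A)\le a_*$.

{\em A single prior.} Fix $\pi$, with likelihood ratio $L$, and let $\nu$ be as in Lemma~\ref{structure}. The p-value \eqref{pval} of the statistic $L$ satisfies $p_L\le\nu+e$, where
\[
e(x)=\av_T\one\big\{L(x)>ML_T(x),\ L(\sigma_{T^c}x)\ge L(x)\big\}.
\]
By Lemma~\ref{flip}, $\E_\pi e\le\eta^2$, so $\P_\pi(e>\eta)\le\eta$. By Lemma~\ref{structure}, $\P_\pi(A\cap\{\nu>\alpha+\eta\})\le\eta$. Hence
\[
\P_\pi(p_L\le\alpha+2\eta)\ge\P_\pi(A)-2\eta\ge\E_\pi\psi-3\eta.
\]
The test $\psi^\pi=\frac\alpha{\alpha+2\eta}\one\{p_L\le\alpha+2\eta\}$ satisfies \eqref{df}, and
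\begin{equation}\label{prior}
\E_\pi\psi^\pi\ge\E_\pi\psi-3\eta-2\eta/\alpha\ge\E_\pi\psi-\delta.
\end{equation}

{\em All effect vectors at once.} Let $\mathcal D\subset L^\infty(\R^n)$ be the set of tests satisfying \eqref{df} almost everywhere. It is convex and weak$^*$ compact, and each map $\psi'\mapsto\E_\theta\psi'$ is weak$^*$ continuous. For a finite set $\Theta\subset[0,\infty)^n$, the vectors
\[
\big(\E_\theta\psi'-\E_\theta\psi+\delta\big)_{\theta\in\Theta},\qquad\psi'\in\mathcal D,
\]
thus form a compact convex set. If this set missed the nonnegative orthant, a strictly separating hyperplane would give a prior $\pi$ on $\Theta$ with $\E_\pi\psi'<\E_\pi\psi-\delta$ for all $\psi'\in\mathcal D$. That contradicts \eqref{prior}.

So the closed sets $\{\psi'\in\mathcal D:\E_\theta\psi'\ge\E_\theta\psi-\delta\}$, $\theta\in[0,\infty)^n$, have the finite intersection property, and by compactness they have a common element $\psi^*$. Setting $\psi^*$ to zero on a sign-invariant null set makes \eqref{df} hold everywhere without changing its power.

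\subsection{Proof of Proposition~\ref{iff}}

If $\size_K(\psi_n)\to0$, then Proposition~\ref{main} applies, for large $n$, with some sequence $\delta_n\to0$. This gives distribution-free tests of level $2^{-K-1}$ whose power tends to one uniformly over $\cQ_n$. Multiplying them by $1\wedge2^{K+1}\alpha$ proves (i).

If this holds for every $K$, then letting $K=K_n\to\infty$ slowly enough gives levels tending to zero and power tending to one. Conversely, distribution-free tests of levels $\alpha_n\to0$ have $\size_K\le2^K\alpha_n\to0$, by Proposition~\ref{lower}. This proves (ii).

\subsection{Proof of Proposition~\ref{incr}}

Let $a=a_*(K,\eta,\eta^{-2})$. By induction, each set $A_j$ in \eqref{peel} is Borel and increasing. If $\P_0(A_j)>0$, apply Lemma~\ref{structure} with $L=\one_{A_j}/\P_0(A_j)$ and $M=\eta^{-2}$. A point $x\in A_j$ lies in $G^T$ exactly when $(\one_{A_j})_T(x)\ge\eta^2$, so the lemma says that $\P_0(A_{j+1})\le\eta\,\P_0(A_j)$. Thus $W$ is finite almost everywhere, and hence almost surely under each $\P_\theta$.

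Let $j(T,x)$ be the least $j$ with $(\one_{A_j})_T(x)<\eta^2$, or $\infty$ if there is none. It depends on $x$ only through $x_T$. Put
\[
e(x)=\av_T\one\big\{j(T,x)<\infty,\ \sigma_{T^c}x\in A_{j(T,x)}\big\}.
\]
Under $\P_\theta$, the flipped coordinates satisfy $-X_i\le-Z_i$, and the $-Z_i$, $i\notin T$, are i.i.d.\ from $F$ and independent of $X_T$. Since $A_j$ is increasing,
\[
\P_\theta(\sigma_{T^c}X\in A_j\mid X_T)\le(\one_{A_j})_T(X)\qquad\text{for every }j.
\]
Therefore $\E_\theta e\le\eta^2$, and $\P_\theta(e>\eta)\le\eta$.

Now let $x\in A_j\setminus A_{j+1}$. By \eqref{peel}, $j(T,x)\le j$ for all but a fraction $2^{-K-1}+\eta$ of the sets $T$. For such a set, $W(\sigma_{T^c}x)\ge W(x)$ implies $\sigma_{T^c}x\in A_j\subset A_{j(T,x)}$. Hence $p_W\le2^{-K-1}+\eta+e$ almost everywhere on $A$, and the result follows.

\subsection{Proof of Proposition~\ref{thin}}

Let $\psi_n$ have size $a_n\to0$ and power at least $1-b_n$ over $\cQ_n^\lambda$, where $b_n\to0$. Choose integers $N_n\to\infty$ with $N_nb_n\to0$. Given $X$, generate $N_n$ conditionally independent vectors $X^{(1)},\dots,X^{(N_n)}$. In each of them, every coordinate of $X$ is replaced with probability $\lambda$, independently, by a fresh draw from $F$. Define
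\[
\psi_n'(X)=\E\Big[\prod_{l=1}^{N_n}\psi_n(X^{(l)})\,\Big|\,X\Big].
\]
If the law of $X$ is in $\cQ_n$, then the law of each $X^{(l)}$ is in $\cQ_n^\lambda$. So $\psi_n'$ has power at least $1-N_nb_n\to1$.

Next, work under $\P_0$ given $X_J$, where $|J|\le K$. With probability at least $1-(1-\lambda^K)^{N_n}$, all the coordinates in $J$ are replaced in at least one of the vectors. Given the sets of replaced positions, the first such vector has law $\P_0$. Hence
\[
\size_K(\psi_n')\le(1-\lambda^K)^{N_n}+a_n\to0
\]
for every fixed $K$, and Proposition~\ref{iff}(ii) applies.

\end{document}
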